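# The Least Variance at a Given Bias: On the Bias–Variance Problem for Kernel Regression

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A learning algorithm receives a sample $\mathbf z=(x_i,y_i)_{i=1}^m$, drawn independently from an unknown measure $\rho$ on $X\times\mathbb R$. It returns a function $f_{\mathbf z}$ meant to be close to the regression function $f_\rho$. Its expected squared error in $\mathcal L^2_\rho(X)$ is the sum of
$$\mathrm{Bias}=\|\mathbb E f_{\mathbf z}-f_\rho\|^2\qquad\text{and}\qquad \mathrm{Var}=\mathbb E\|f_{\mathbf z}-\mathbb E f_{\mathbf z}\|^2 .$$
Averaging independent runs reduces the second term and leaves the first unchanged.

Cucker and Smale [**3**] (below, [**CS**]) study the conflict between these terms for regularized least squares in a reproducing kernel Hilbert space $\mathcal H_K$. They bound two errors which play the parts of bias and variance, and they minimize the sum over the regularization parameter. They regard this as one instance of the bias–variance problem. The problem itself mentions no particular algorithm: *How much variance is needed to bring the bias down to $B$?* and *How small can the bias be made at all?*

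Let $\mathcal P$ be the set of all $\rho$ with $\|f_\rho\|_K\le1$ and $|y|\le M$, the distribution of $x$ being arbitrary. Let $\mathcal V_m(B)$ be the infimum of $\sup_{\mathcal P}\mathrm{Var}$ over all algorithms with $\sup_{\mathcal P}\mathrm{Bias}\le B$. Our answer involves the following invariants of the kernel, with distances taken in $\mathcal H_K$:
$$D=\max_{x,x'}\operatorname{dist}(K_x,\mathbb RK_{x'})^2,\qquad \delta_r=\inf_{\dim E\le r}\ \max_x\operatorname{dist}(K_x,E),\qquad \mathcal N(B)=\min_{r\ge0}\Big(r+\frac{\delta_r^2}{B}\Big).$$
It also involves the rate function of coin tossing,
$$I(a)=\tfrac12(1+a)\ln(1+a)+\tfrac12(1-a)\ln(1-a),\qquad 0\le a\le1 .$$

**Main Result.** *Let $K$ be a Hölder continuous Mercer kernel on a compact subset $X$ of Euclidean space, with $K(x,x)\le1$ and $\dim\mathcal H_K\ge2$. Let $M\ge2$.*

(i) *Every algorithm using $m$ examples has $\sup_{\mathcal P}\mathrm{Bias}\ge D/(2m+1)^2$.*

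(ii) *There are $c,C>0$, depending only on $K$ and $M$, such that for $m\ge2$ and $D/(2m-1)^2\le B\le\delta_1^2/16$,*
$$c\Big(\mathcal N(B)+\frac{e^{\Lambda}}{1+\Lambda}\Big)\ \le\ m\,\mathcal V_m(B)\ \le\ C\Big(\mathcal N(B)+(1+\Lambda)^Ce^{\Lambda}\Big),$$
*where*
$$\Lambda=(2m+1)\,I\Big(\frac{\sqrt{D/B}}{2m+1}\Big).$$

The exponent $\Lambda$ is the same on both sides, and this gives sharp constants for each such kernel. The least worst-case bias is asymptotic to $D/(4m^2)$. With variance at most $1$, it is asymptotic to $D/(4m\ln m)$. Regularized least squares attains $\mathcal V_m(B)$ up to a constant factor for $1/m\le B\le \delta_1^2/16$, and no choice of its parameter brings its worst-case bias below order $1/m$ (Theorem 1).

A different law holds if $\mathcal H_K$ is the Sobolev space of order $\alpha>d/2$ on $[0,1]^d$ and $x$ has an unknown density with values in $[a,b]$, where $0<a<1<b$ (Theorem 4). Put $N=B^{-d/(2\alpha)}$. For small $B$ and large $m$, the least variance has order $N/m$ as long as $N=O(m)$. When $N/m\to\infty$ and $\ln N=o(m)$, it equals
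$$\exp\Big(\Big(\frac{\alpha}{4d\tau}+o(1)\Big)\ln^2\frac Nm\Big),\qquad \tau=\ln\frac{\sqrt b+\sqrt a}{\sqrt b-\sqrt a}.$$

## 2. RKHS, Bias, and Variance

We assume the hypotheses of the Main Result throughout. As in [**CS**], $K_x=K(x,\cdot)$, the marginal of $\rho$ on $X$ is $\rho_X$, and $\|\ \|$ is the norm of $\mathcal L^2_\rho(X)$ when applied to a function. For $f\in\mathcal H_K$ we have $f(x)=\langle f,K_x\rangle$, so $|f|\le\|f\|_K$. An *algorithm* is a measurable map $(\mathbf z,x)\mapsto f_{\mathbf z}(x)$ with $\mathbb E\|f_{\mathbf z}\|^2<\infty$ for the measures considered. Randomization would not help, since averaging it out keeps the bias and lowers the variance. Until Section 6, the letters $c,C$ denote positive constants depending only on $K$ and $M$.

Since $\dim\mathcal H_K\ge2$, we have $0<\delta_1^2\le D\le1$. The map $x\mapsto K_x$ is Hölder continuous. Taking nets in $X$, we find a positive integer $p$ such that, for $0<\varepsilon\le1$,
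$$\text{some subspace $E$ with }\dim E\le C\varepsilon^{-p}\text{ satisfies }\max_x\operatorname{dist}(K_x,E)^2\le\varepsilon. \tag{1}$$

Let $P$ be an orthogonal projection of $\mathcal H_K$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the mean of $PK_x\otimes PK_x$ under some probability measure on $X$. Then $\sum_{i>r}\lambda_i\le\delta_r^2$, and hence
$$\sum_i\min\{1,\lambda_i/\gamma\}\le\mathcal N(\gamma)\qquad(\gamma>0). \tag{2}$$
Also, $\mathcal N(\gamma/a)\le a\,\mathcal N(\gamma)$ for $a\ge1$.

Write $\beta=\sqrt{D/B}$. The function $I$ is the Legendre transform of $\ln\cosh$, so
$$\Lambda=\sup_{t>0}\big(\beta t-(2m+1)\ln\cosh t\big)\ \ge\ \frac{\beta^2}{4m+2}. \tag{3}$$
For $\beta>2m+1$ we take (3) as the definition, and then $\Lambda=\infty$.

Choose $x^0,x^1\in X$ with $\operatorname{dist}(K_{x^1},\mathbb RK_{x^0})^2=D$. Some function of norm one in $\mathcal H_K$ vanishes at $x^0$ and equals $\sqrt D$ at $x^1$. So, for $0\le\lambda\le1$, the class $\mathcal P$ contains the two measures $\rho_\lambda^\pm$ which give mass $1-\lambda$ to $(x^0,0)$ and mass $\lambda$ to $(x^1,\pm\sqrt D)$.

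Let $f_{\gamma,\mathbf z}$ minimize $\frac1m\sum(f(x_i)-y_i)^2+\gamma\|f\|_K^2$.

**Theorem 1.** (i) *For $\gamma\ge1/m$ and $\rho\in\mathcal P$, the algorithm $f_{\gamma,\mathbf z}$ has*
$$\mathrm{Bias}\le\gamma,\qquad \mathrm{Var}\le\frac{32M^2\mathcal N(\gamma)+72}{m}.$$
(ii) *For every choice of $\gamma>0$, even one depending on $\mathbf z$, it has $\sup_{\mathcal P}\mathrm{Bias}\ge D/(e(2m+1))$.*

*Proof.* (i) We use exchangeability, as in [**14**]. Add an independent point $x_0$. For $J\subset\{0,\dots,m\}$ let
$$S_J=m\gamma\,\mathrm{Id}+\sum_{i\in J}K_{x_i}\otimes K_{x_i},\qquad e_J=m\gamma S_J^{-1}f_\rho .$$
Thus $e_J$ is the error of the fit to noiseless labels on $J$. Write $e_i$ for $e_{\{i,\dots,m\}}$, $i=0,1,2$. Let $H=K[\mathbf x](K[\mathbf x]+m\gamma\,\mathrm{Id})^{-1}$, where $K[\mathbf x]$ is the kernel matrix of all $m+1$ points. The spectral theorem and (2) give
$$\sum_ie_0(x_i)^2\le\frac{m\gamma}4,\qquad \sum_iH_{0i}^2\le H_{00}\le\frac1{m\gamma},\qquad \operatorname{tr}H\le2\mathcal N(\gamma).$$

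Let $G_{ab}=\langle S_{\{2,\dots,m\}}^{-1}K_{x_a},K_{x_b}\rangle$ for $a,b\in\{0,1\}$. The diagonal entries of $G$ are at most $1$. The corresponding block of $H$ is $\mathrm{Id}-(\mathrm{Id}+G)^{-1}$, so $|G_{01}|\le4|H_{01}|$. Since $S_Je_J$ does not depend on $J$, the vector $(e_2(x_0),e_2(x_1))$ is the image of $(e_0(x_0),e_0(x_1))$ under $\mathrm{Id}+G$. For the same reason,
$$|e_1(x_0)|\le2|e_0(x_0)|,\qquad |e_1(x_0)-e_2(x_0)|\le|G_{01}|\,|e_2(x_1)| .$$

The bias is therefore at most $\mathbb Ee_1(x_0)^2\le\gamma$. The weight of $y_1$ in $f_{\gamma,\mathbf z}(x_0)$ is $G_{01}/(1+G_{11})$. So the noise contributes at most $16M^2m\,\mathbb EH_{01}^2\le32M^2\mathcal N(\gamma)/m$ to the variance. The rest is the variance of $e_1$. By the Efron–Stein inequality, this is at most
$$m\,\mathbb E(e_1(x_0)-e_2(x_0))^2\le288\,m\,\mathbb E\big[H_{01}^2e_0(x_0)^2\big]\le72/m .$$

(ii) Under $\rho_\lambda^+$, the value $f_{\gamma,\mathbf z}(x^1)$ is $0$ if $x^1$ is not sampled. Otherwise it lies in $[0,\sqrt D]$, because the matrix taking labels to fitted values lies between $0$ and $\mathrm{Id}$. The bias is thus at least $D\lambda(1-\lambda)^{2m}$. Take $\lambda=1/(2m+1)$. □

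## 3. Estimating the Variance from Below

**Theorem 2.** *Suppose that an algorithm has $\mathrm{Bias}\le B$ and $\mathrm{Var}\le V$ for all the measures $\rho^\pm_\lambda$, where $B>0$. Then*
$$1+\frac VB\ \ge\ e^{\Lambda-4}.$$

The mean output of the algorithm is a polynomial in $\lambda$. The bias controls this polynomial on $[0,1]$, and the variance controls it in the complex plane. The following form of Bernstein's inequality combines the two bounds.

**Lemma 1.** *Let $G$ be an entire function, bounded on the strip $|\operatorname{Im}w|\le v$, where $v>0$. Suppose that $|G|\le1$ on $\mathbb R$ and $|G|\le e^A$ on the boundary of the strip, where $A\ge0$. Then $|G'(0)|\le(A+2)/v$.*

*Proof.* Put $\sigma=(A+1)/v$. Integrate $G(w)/(w^2\cos\sigma w)$ around the part of the strip with $|\operatorname{Re}w|\le N\pi/\sigma$, and let the integer $N$ tend to infinity. The contribution of the vertical sides tends to $0$. On the horizontal sides, $|\cos\sigma w|\ge\sinh(A+1)\ge e^A$. So the sum of the residues has modulus at most $\frac1\pi\int_{\mathbb R}(x^2+v^2)^{-1}dx=1/v$.

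The residue at $0$ is $G'(0)$. The moduli of the other residues sum to at most $\sigma\sum_{i\in\mathbb Z}\pi^{-2}(i+\frac12)^{-2}=\sigma$. □

*Proof of Theorem 2.* For $\omega\in\{0,1\}^m$, let $T^\pm(\omega)$ be the value $f_{\mathbf z}(x^1)$ for the sample with $x_i=x^{\omega_i}$ and $y_i=\pm\omega_i\sqrt D$. With $|\omega|=\sum\omega_i$, put
$$Q(\omega)=1-\frac{T^+(\omega)-T^-(\omega)}{2\sqrt D},\qquad q(\zeta)=\sum_\omega Q(\omega)\,\zeta^{|\omega|}(1-\zeta)^{m-|\omega|}.$$
The two samples coincide when $\omega=0$, so $q(0)=1$.

Let $0<\lambda<1$, and give the $\omega_i$ independent Bernoulli distributions with mean $\lambda$. The point $x^1$ has mass $\lambda$, and $2\sqrt D\,Q=(\sqrt D-T^+)+(\sqrt D+T^-)$. Hence
$$\lambda\,q(\lambda)^2\le\frac BD,\qquad \lambda\,\mathbb EQ^2\le\frac{B+V}D .$$
For complex $\zeta\neq 0,1$, the Cauchy–Schwarz inequality gives
$$|q(\zeta)|^2\le\frac{B+V}{\lambda D}\Big(\frac{|\zeta|^2}\lambda+\frac{|1-\zeta|^2}{1-\lambda}\Big)^m .$$
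With $\lambda=|\zeta|/(|\zeta|+|1-\zeta|)$ this becomes
$$|\zeta|\,|q(\zeta)|^2\le\frac{B+V}D\,\big(|\zeta|+|1-\zeta|\big)^{2m+1}.$$

Now let $G(w)=\beta\sin w\;q(\sin^2w)$. Then $|G|\le1$ on $\mathbb R$ and $G'(0)=\beta$. On the lines $|\operatorname{Im}w|=t/2$ we have $|\sin w|^2+|\cos w|^2=\cosh t$, so $|G|^2\le(1+V/B)(\cosh t)^{2m+1}$ there. Lemma 1 yields
$$\beta t\le\ln(1+V/B)+(2m+1)\ln\cosh t+4$$
for every $t>0$. The theorem follows from (3). □

**Remark 1.** The argument needs only two admissible regression functions which agree at one point and differ by $2\sqrt D$ at another. It therefore applies to any hypothesis space containing such a pair.

The term $\mathcal N(B)$ comes from the Cramér–Rao inequality.

**Lemma 2.** *Fix $\rho_X$, and suppose that $\|f\|^2\ge\lambda\|f\|_K^2$ on an $r$-dimensional subspace of $\mathcal H_K$, with $\lambda>0$. If an algorithm has $\mathrm{Bias}\le\lambda/4$ and $\mathrm{Var}\le V$ for all $\rho\in\mathcal P$ with this marginal, then $mV\ge3r/4$.*

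*Proof.* Take an $\mathcal L^2_\rho$-orthonormal basis $\varphi_1,\dots,\varphi_r$ of the subspace. For $a\in\mathbb R^r$ with $|a|\le\sqrt\lambda$, let $y=\pm M$ have conditional mean $f_a=\sum a_i\varphi_i$. These measures lie in $\mathcal P$. The Fisher information of the sample is
$$m\int\frac{\varphi\varphi^{\mathrm T}}{M^2-f_a^2}\,d\rho_X\le\frac m3\,\mathrm{Id}.$$
The functions $\theta_i(a)=\mathbb E\int f_{\mathbf z}\varphi_i\,d\rho_X$ are polynomials in $a$. By the inequalities of Cramér–Rao and Bessel, $\sum_i|\nabla\theta_i|^2\le mV/3$. Thus $\operatorname{div}\theta\le\sqrt{rmV/3}$.

On the other hand, $|\theta(a)-a|\le\sqrt\lambda/2$. By the divergence theorem, the average of $\operatorname{div}\theta$ over the ball is at least $r/2$. □

**Proposition 1.** *If $0<B\le\delta_1^2/16$, then $m\mathcal V_m(B)\ge\max\{3/4,\ \mathcal N(B)/48\}$.*

*Proof.* Suppose that $\delta_{2r-1}^2\ge16rB$, and choose $2r$ points maximizing $\det K[\mathbf x]$. By maximality, each $K_{x_i}$ is at distance at least $\delta_{2r-1}$ from the span of the others. Hence $\operatorname{tr}K[\mathbf x]^{-1}\le2r/\delta_{2r-1}^2$, and at least $r$ eigenvalues of $K[\mathbf x]$ are at least $\delta_{2r-1}^2/2$. Apply Lemma 2 to the uniform measure on these points, with $\lambda=\delta^2_{2r-1}/(4r)$. It gives $m\mathcal V_m(B)\ge3r/4$.

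Let $r_0$ be the first $r\ge1$ with $\delta_{2r-1}^2<16rB$. Then $r_0\ge2$, $\mathcal N(B)\le18r_0$, and $m\mathcal V_m(B)\ge3(r_0-1)/4\ge3r_0/8$. □

## 4. Estimating the Variance of a Polynomial Algorithm

We begin with Hoeffding's unbiased estimate of a polynomial [**10**]. Let $\vartheta_1,\dots,\vartheta_\mu$ be independent copies of a bounded random vector with mean $\theta$. Write $\operatorname{Av}$ for the average over all permutations of their indices. Let $\Psi(w)=\sum_{s\le k}\Psi_s(w,\dots,w)$, where $k\le\mu$ and $\Psi_s$ is a bounded $s$-linear map into a Hilbert space. Put
$$\widehat\Psi=\sum_{s\le k}\operatorname{Av}\Psi_s(\vartheta_1,\dots,\vartheta_s).$$

**Lemma 3.** *Suppose that $\Psi(\theta+w)=\sum_{s\le k}\Phi_s(w,\dots,w)$ with $\Phi_s$ bounded and $s$-linear. Then $\mathbb E\widehat\Psi=\Psi(\theta)$ and, in any continuous Hilbert seminorm,*
$$\mathbb E\|\widehat\Psi-\Psi(\theta)\|^2\le\sum_{s=1}^k\binom\mu s^{-1}\mathbb E\|\Phi_s(\vartheta_1-\theta,\dots,\vartheta_s-\theta)\|^2 .$$

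*Proof.* The operation $\operatorname{Av}$ sees only the symmetric part of a multilinear map. Substituting $\vartheta_i=\theta+(\vartheta_i-\theta)$ therefore gives
$$\widehat\Psi=\sum_s\operatorname{Av}\Phi_s(\vartheta_1-\theta,\dots,\vartheta_s-\theta).$$
Terms involving different sets of indices are orthogonal. Averaging over the orderings of one set does not increase the second moment. □

For the rest of this section, fix $m\ge2$ and $D/(2m-1)^2\le B\le D$. Let $n$ be the least odd integer with $n\ge\beta$, and set
$$\mu=m-1,\qquad u=n^2/\mu,\qquad j=p+3 .$$
Let $\ell$ be the largest odd integer not exceeding $\max\{1,\min(n,\mu/n)/j\}$. These definitions and (3) give
$$n\le\min\{3\beta,\ \beta+2,\ 2\mu+1\},\quad \ell\le\min\{n,\ 3\mu/n\},\quad \frac n\ell\le3j(1+u),\quad u\le90\Lambda. \tag{4}$$

Define polynomials $q$ and $g$ by
$$q(\sin^2w)=\frac{\sin nw}{n\sin w}\Big(\frac{\sin\ell w}{\ell\sin w}\Big)^j,\qquad g(\lambda)=\frac{1-q(\lambda)}\lambda .$$
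The degree $k$ of $q$ is at most $\min\{n,\mu\}$. This is clear if $\ell=1$, and otherwise $j\ell\le n\le\mu$. On $[0,1]$ we have
$$|q|\le1,\qquad \lambda q(\lambda)^2\le n^{-2},\qquad |1-q(\lambda)|\le2\min\{1,n^2\lambda\}. \tag{5}$$
The last bound uses Markov's inequality $|q'|\le2k^2$.

Let $P$ be an orthogonal projection of $\mathcal H_K$ such that $v_x=PK_x/\sqrt D$ has norm at most $1$ for all $x$. For a random example $(x,y)$ with $y$ bounded, put
$$A_x=v_x\otimes v_x,\qquad L=\mathbb EA_x,\qquad b=\mathbb E[yv_x].$$
Then $0\le L\le\mathrm{Id}$, and the function $x\mapsto\langle f,v_x\rangle$ has norm $\|L^{1/2}f\|_K$ in $\mathcal L^2_\rho(X)$. By (2) and (4), the eigenvalues $\lambda_i$ of $L$ satisfy
$$\sum_i\min\{1,n^2\lambda_i\}\le\mathcal N(D/n^2)\le9\mathcal N(B). \tag{6}$$

Given $\mu$ examples, form $\widehat\Psi$ for the polynomial $\Psi(L,b)=g(L)b$ and the vectors $\vartheta_i=(A_{x_i},y_iv_{x_i})$. The output of our polynomial algorithm is $F(x)=\langle\widehat\Psi,v_x\rangle$. It is linear in the labels, and we consider three kinds of labels.

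**Theorem 3.** *There is a constant $C$ such that the following hold with $\Theta=C(1+\Lambda)^Ce^\Lambda$.*

(a) *If $y=\varphi(x)=\langle f,v_x\rangle$ with $\|f\|_K^2\le D$, then $\|\mathbb EF-\varphi\|^2\le B$ and $\mathbb E\|F-\mathbb EF\|^2\le\Theta/m$.*

(b) *If $y=\psi(x)$ for a bounded function $\psi$, then $\mathbb E\|F\|^2\le\Theta\|\psi\|^2$.*

(c) *If $\mathbb E[y\mid x]=0$ and $\mathbb E[y^2\mid x]\le M^2$, then $\mathbb EF=0$ and $\mathbb E\|F\|^2\le(C\mathcal N(B)+\Theta)/m$.*

We shall write each term in Lemma 3 as a contour integral and estimate it on an ellipse suited to that term. Complexify $\mathcal H_K$, and put $R=(\zeta-L)^{-1}$ and $\Delta_i=A_{x_i}-L$. Cauchy's formula for $g$ and the expansion $(\zeta-L-\Delta)^{-1}=\sum_i(R\Delta)^iR$ show that the term of order $s\ge1$ can be taken to be
$$\Phi_s=\frac1{2\pi i}\oint g(\zeta)\,R\Delta_1R\cdots\Delta_{s-1}R\,\omega_s\,d\zeta,\qquad \omega_s=y_sv_{x_s}-b+\Delta_sRb .$$
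The product following $g(\zeta)$ is holomorphic off $[0,1]$ and is $O(1/|\zeta|)$ at infinity. So the part $1/\zeta$ of $g$ contributes nothing, and
$$L^{1/2}\Phi_s=-\frac1{2\pi i}\oint q(\zeta)Z_s(\zeta)\frac{d\zeta}\zeta,\qquad Z_s=L^{1/2}R\Delta_1R\cdots\Delta_{s-1}R\,\omega_s, \tag{7}$$
on any contour winding once around $[0,1]$. Let $\nu=n+(2j+1)\ell$.

**Proposition 2.** *For $1\le s\le k$, $t\ge1/n$, and $0<\eta\le\frac12$,*
$$\mathbb E\|L^{1/2}\Phi_s\|_K^2\le C\,\frac{(1+u)^{2j}}{n^2}\,\frac{e^{\nu t}}{(\sinh t)^{2s}}\,\Gamma_s .$$
*Here $\Gamma_s=1$ in case* (a), *$\Gamma_s=n^2\|\psi\|^2$ in case* (b), *and $\Gamma_s=\eta^{-p}+\eta^{s-1}\mathcal N(B)$ in case* (c).

We postpone the proof and first sum these bounds. For $1\le s\le\mu$, put
$$T_s=\binom\mu s^{-1}\inf_{t\ge1/n}\frac{e^{\nu t}}{(\sinh t)^{2s}}.$$

**Lemma 4.** *With $C_0=e^{2j+2}$ we have $T_s\le(C_0u/s)^s$. Moreover, $\sum_sT_s\le Cu(1+u)^Ce^\Lambda$.*

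*Proof.* For the first bound take $t=s/n$, and use $\sinh t\ge t$, $\binom\mu s\ge(\mu/s)^s$, and $\nu\le(2j+2)n$. This also gives the second bound when $u\le1$.

Let $u>1$. The terms with $s>2C_0u$ sum to at most $1$. For the others, choose $t$ with $\tanh^2t=s/(\mu+1)$. Then $t\ge1/n$, since $n^2\ge\mu+1$. The binomial distribution with parameters $\mu$ and $s/(\mu+1)$ has a mode at $s$ and variance at most $s$. By Chebyshev's inequality, its mass at $s$ is at least $1/(7\sqrt s)$. That mass equals $\binom\mu s(\sinh t)^{2s}(\cosh t)^{-2\mu}$. Hence, by (3) and (4),
$$T_s\le7\sqrt s\,\frac{e^{\nu t}}{(\cosh t)^{2\mu}}\le7\sqrt s\,e^{\Lambda}e^{(\nu-\beta+3)t}\le7\sqrt s\,e^\Lambda e^{C\mu t/n}.$$

If $s\le\mu/2$, then $t\le2\tanh t\le Cn/\mu$. If $s>\mu/2$, then $\mu\le4C_0u$, so $\mu/n\le C$ and $e^t\le2\sqrt{\mu+1}\le C\sqrt u$. In both cases $T_s\le Cu^Ce^\Lambda$, and there are at most $2C_0u$ such terms. □

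*Proof of Theorem 3.* We have $\mathbb E\widehat\Psi=g(L)b$. In case (a), $b=Lf$, so
$$\|\mathbb EF-\varphi\|^2=\|L^{1/2}q(L)f\|_K^2\le D/n^2\le B.$$
In case (b), polar decomposition gives $b=L^{1/2}b'$ with $\|b'\|_K\le\|\psi\|$, so $\|\mathbb EF\|\le2\|\psi\|$. In case (c), $b=0$.

By Lemma 3 and Proposition 2, the term of order $s$ contributes at most $C(1+u)^{2j}n^{-2}T_s\Gamma_s$ to the variance. Since $u/n^2=1/\mu$ and $u\le90\Lambda$, Lemma 4 proves (a) and (b).

In case (c), $\Phi_1=y_1g(L)v_{x_1}$. By (5) and (6), this term contributes at most
$$M^2\operatorname{tr}(\mathrm{Id}-q(L))^2/\mu\le C\mathcal N(B)/m.$$
For $s\ge2$ take $\eta=(2+u)^{-2j-1}$. The part $\eta^{-p}$ of $\Gamma_s$ is a fixed power of $2+u$ and is handled as in (a). For the other part, $u\eta\le1$ gives
$$\sum_{s\ge2}\eta^{s-1}T_s\le\eta^{-1}\sum_{s\ge2}\frac{(C_0u\eta)^s}{s!}\le C\eta u^2 .$$
Its contribution is thus at most $C\mathcal N(B)u/n^2\le C\mathcal N(B)/m$. □

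We turn to Proposition 2. Parametrize the contour in (7) by $\zeta=\sin^2w$, with $\operatorname{Im}w=t/2$ and $|\operatorname{Re}w|\le\pi/2$. Set
$$h=\sinh(t/2),\qquad \Omega=|\sin w|/h\ge1,\qquad \kappa=(\sinh t)^{-2}.$$
Then $|\zeta|=\Omega^2h^2$, and $h^{-2}\le\min\{4e^t\kappa,\ 4n^2\}$ for $t\ge1/n$.

**Lemma 5.** *For $\zeta$ on this contour and $0\le\lambda\le1$,*
$$\frac1{|\zeta-\lambda|}\le\frac1{h^2},\qquad \frac\lambda{|\zeta-\lambda|}\le2\Omega^2,\qquad \frac{\lambda(1-\lambda)}{|\zeta-\lambda|^2}\le\kappa .$$

*Proof.* Write $\lambda=\sin^2\theta$ with $0\le\theta\le\pi/2$. Then $\zeta-\lambda=\sin(w-\theta)\sin(w+\theta)$, and both factors have modulus at least $h$. This gives the first bound. The second follows from $\lambda\le|\zeta|+|\zeta-\lambda|$. Finally,
$$\frac{2\sqrt{\lambda(1-\lambda)}}{\zeta-\lambda}=\cot(w-\theta)-\cot(w+\theta).$$
The cotangent maps the line $\operatorname{Im}w=t/2$ onto a circle of diameter $\coth\frac t2-\tanh\frac t2=2/\sinh t$. □

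Define positive operators by $W_1=R^*LR$ and $W_{s+1}=R^*\,\mathbb E[\Delta_1W_s\Delta_1]\,R$.

**Lemma 6.** *For $s\ge1$, $t\ge 1/n$, and $0<\eta\le\frac12$,*
$$\|W_s\|\le\frac{2\Omega^2}{h^2}\,\kappa^{s-1},\qquad \operatorname{tr}(LW_s)\le C(\Omega^2e^t)^j\kappa^{s-1}\big(\eta^{-p}+\eta^{s-1}\mathcal N(B)\big).$$

*Proof.* We have $\|W_1\|\le\|LR\|\,\|R\|\le2\Omega^2/h^2$. Since $\|v_x\|_K\le1$, we also have $\mathbb E\Delta_1^2\le L-L^2$. The third bound of Lemma 5 now gives $\|W_{s+1}\|\le\kappa\|W_s\|$. This proves the first claim.

Put $a_s=\operatorname{tr}(LW_s)=\mathbb E\langle W_sv_x,v_x\rangle$ and $S=L^{1/2}R$. By Lemma 5 and (6),
$$a_1=\sum_i\frac{\lambda_i^2}{|\zeta-\lambda_i|^2}\le C\Omega^4\mathcal N(B).$$
From $\mathbb E[\Delta_1W_s\Delta_1]=\mathbb E[A_xW_sA_x]-LW_sL$ we obtain
$$a_{s+1}\le\mathbb E\big[\|Sv_x\|_K^2\,\langle W_sv_x,v_x\rangle\big].$$

Let $\varepsilon=\eta/(8\Omega^2e^t)$. By (1), some subspace $E$ of dimension $r\le C\varepsilon^{-p}$ is within squared distance $\varepsilon$ of every $v_x$. Let $\Pi$ be the orthogonal projection onto the complex span of $SE$. Then
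$$\|(\mathrm{Id}-\Pi)Sv_x\|_K^2\le\varepsilon\|W_1\|\le\eta\kappa,\qquad \mathbb E\|\Pi Sv_x\|_K^2=\operatorname{tr}(\Pi SLS^*)\le4\Omega^4r .$$
It follows that
$$a_{s+1}\le\eta\kappa a_s+4\Omega^4r\|W_s\|\le\eta\kappa a_s+C(\Omega^2e^t)^{p+3}\eta^{-p}\kappa^s .$$
Divide by $\kappa^s$ and iterate. □

*Proof of Proposition 2.* Let $\chi(x)=\mathbb E[y\mid x]+\langle Rb,v_x\rangle$. The vector $\omega_s$ is $(y_s+\langle Rb,v_{x_s}\rangle)v_{x_s}$ minus its mean. By independence,
$$\mathbb E\|Z_s\|_K^2=\mathbb E\langle W_s\omega_s,\omega_s\rangle\le\|\chi\|^2\|W_s\|+\mathbb E\big[\operatorname{Var}(y\mid x)\langle W_sv_x,v_x\rangle\big].$$

In cases (a) and (b) the last term vanishes. In case (a), $\chi(x)=\zeta\langle Rf,v_x\rangle$, so $\|\chi\|^2\le|\zeta|^2\|W_1\|\le2\Omega^6h^2$. In case (b), $\|\chi\|\le(1+\|LR\|)\|\psi\|\le3\Omega^2\|\psi\|$. In case (c), $\chi=0$ and the last term is at most $M^2\operatorname{tr}(LW_s)$. Since $j\ge4$, Lemma 6 gives in all three cases
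$$\mathbb E\|Z_s\|_K^2\le C(\Omega^2e^t)^j\kappa^{s-1}\Gamma_s .$$

On the contour,
$$|q(\zeta)|\le\frac{e^{(n+j\ell)t/2}}{nh\,(\ell h)^j\,\Omega^{j+1}},$$
and
$$\frac1{2\pi}\oint\frac{|d\zeta|}{\Omega|\zeta|}\le\frac{h\cosh(t/2)}\pi\int_{-\pi/2}^{\pi/2}\frac{d\theta}{\sin^2\theta+h^2}=1 .$$
Minkowski's inequality in (7) therefore yields
$$\mathbb E\|L^{1/2}\Phi_s\|_K^2\le C\,e^{(n+j\ell+j)t}(nh)^{-2}(\ell h)^{-2j}\kappa^{s-1}\Gamma_s .$$
To finish, use $(nh)^{-2}\le4e^t\kappa/n^2$ and $(\ell h)^{-1}\le2n/\ell\le C(1+u)$. □

## 5. Attaining the Optimal Exponent

Theorem 3 requires $\|PK_x\|_K^2\le D$, which may fail for $P=\mathrm{Id}$. We spend one example to arrange it.

*Proof of the Main Result.* The measures $\rho^\pm_\lambda$ produce only finitely many samples, so any algorithm has bounded variance on them. Theorem 2 then forces $\Lambda<\infty$ for every admissible bias bound $B$. This proves (i).

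For the lower bound in (ii), note that $mB\ge D/(6\Lambda)$ by (3). If $\Lambda\ge5$, Theorem 2 gives $m\mathcal V_m(B)\ge De^{\Lambda-5}/(6\Lambda)$. Proposition 1 covers the case $\Lambda<5$ and supplies the term $\mathcal N(B)$.

For the upper bound, put $\psi_i=K_{x_i}/K(x_i,x_i)$ if $\min_xK(x,x)>0$. If that minimum is $0$, put $\psi_i=0$; in this case $D=\max_xK(x,x)$. In both cases $|\psi_i|\le C$, and $P_if=f-f(x_i)\psi_i$ is an orthogonal projection with $\|P_iK_x\|_K^2\le D$ for all $x$.

Let $F_i[\,\cdot\,]$ be the algorithm of Section 4 with projection $P_i$, run on the points $x_l$, $l\ne i$, with the labels shown in brackets. Define
$$f_{\mathbf z}=\frac1m\sum_{i=1}^m\Big(y_i\psi_i+F_i\big[y_l-y_i\psi_i(x_l)\big]\Big).$$
Write $\xi_l=y_l-f_\rho(x_l)$. By linearity, the $i$th summand minus $f_\rho$ equals
$$\big(F_i[(P_if_\rho)(x_l)]-P_if_\rho\big)+F_i[\xi_l]+\xi_i\big(\psi_i-F_i[\psi_i(x_l)]\big). \tag{8}$$
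Conditionally on $x_i$, these three terms fall under cases (a), (c), and (b) of Theorem 3. For the first, take $f=\sqrt D\,P_if_\rho$. Its conditional mean $e_i$ depends only on $x_i$ and satisfies $\|e_i\|^2\le B$. The other two terms have mean zero. Hence $\mathrm{Bias}\le B$.

The average of the independent vectors $e_i$ has variance at most $B/m$. By Theorem 3 and convexity, the average of the first two terms of (8), with $e_i$ subtracted, has second moment at most $C(\mathcal N(B)+\Theta)/m$. In the third term, the factor multiplying $\xi_i$ depends only on $x_1,\dots,x_m$. These $m$ terms are therefore orthogonal, and their average has second moment at most $C(1+\Theta)/m$. Altogether, $\mathrm{Var}\le C(\mathcal N(B)+\Theta)/m$. □

**Corollary 1.** *As $m\to\infty$, the following hold, with bias and variance taken in the worst case over $\mathcal P$.*

(i) *The least bias is $(1+O(1/m))\,D/(4m^2)$.*

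(ii) *For fixed $0<a<1$, $\ \frac1m\ln\mathcal V_m\big(D/(2am)^2\big)\to2I(a)$.*

(iii) *For fixed $a\ge1$, the least bias compatible with variance at most $m^{a-1}$ is*
$$(1+o(1))\,\frac D{4a\,m\ln m}.$$
*This holds for every fixed $a>0$ if $\delta_r$ decreases faster than every power of $r$.*

*Proof.* By (1), $\mathcal N(B)\le CB^{-p/(p+1)}$ for $B\le1$. Under the extra hypothesis in (iii), $\mathcal N(B)=O(B^{-\varepsilon})$ for every $\varepsilon>0$. Parts (i) and (ii) now follow directly from the Main Result.

For (iii), take $B=D/(4a'm\ln m)$. Then $\Lambda=(a'+o(1))\ln m$ and $\mathcal N(B)=o(m^a)$. So $\mathcal V_m(B)$ is eventually below $m^{a-1}$ if $a'<a$, and above it if $a'>a$. □

**Remark 2.** The extra hypothesis holds for $\mathcal C^\infty$ kernels on a cube, by piecewise Taylor expansion of $x\mapsto K_x$. For the Gaussian kernel $\exp(-|x-x'|^2/\sigma^2)$, the invariant is $D=1-\exp(-2\operatorname{diam}(X)^2/\sigma^2)$.

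## 6. Restricting the Density

Theorem 2 uses measures with atoms. We now consider measures comparable to Lebesgue measure. Let $X=[0,1]^d$, and let $\mathcal H_K$ be the Sobolev space of order $\alpha>d/2$, with an equivalent norm. We use three standard facts, in which $\|\ \|_2$ refers to Lebesgue measure (see [**6**], [**7**]).

- (S1) Each $f\in\mathcal H_K$ is within $C2^{-j\alpha}\|f\|_K$, in $\|\ \|_2$, of a function which is a polynomial of degree less than $\alpha$ on each dyadic cube of side $2^{-j}$.
- (S2) Each cube $Q\subset X$ supports a function $f_Q$ with $\|f_Q\|_K\le1$ and $\|f_Q\|_2=c|Q|^{\alpha/d}$.
- (S3) For each $r\ge1$ there is an $r$-dimensional subspace on which $\|f\|_2\ge cr^{-\alpha/d}\|f\|_K$.

Fix $0<a<1<b$. The number $\tau$ of the Introduction satisfies $\cosh\tau=(b+a)/(b-a)$. Define $\mathcal V_m^{a,b}(B)$ like $\mathcal V_m(B)$, using only those $\rho\in\mathcal P$ for which $\rho_X$ has a density with values in $[a,b]$. Constants may now depend also on $a$, $b$, and the auxiliary parameters fixed below.

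**Theorem 4.** *Let $N=B^{-d/(2\alpha)}$ and $U=\ln(N/m)$.*

(i) *Fix $A\ge1$. If $m$ is large enough, $B$ is small enough, and $N\le Am$, then*
$$cN/m\le\mathcal V^{a,b}_m(B)\le CN/m.$$

(ii) *If $m\to\infty$ and $B$ varies so that $U\to\infty$ and $U/m\to0$, then*
$$\ln\mathcal V_m^{a,b}(B)=\Big(\frac\alpha{4d\tau}+o(1)\Big)U^2 .$$

*Proof of the lower bounds.* For (i), apply Lemma 2 to Lebesgue measure and use (S3).

For (ii), consider an algorithm with bias at most $B$ and variance at most $V$. Divide $X$ into equal cubes of volume $v$, where $\ln(mv)=-U/2+O(1)$. Let $\sigma=cv^{\alpha/d}$ be the common norm $\|f_Q\|_2$ in (S2). Since $|f_Q|\le1$, we have $\sigma^2\le v$.

Under $\rho_0$, let $x$ be uniform and let $y=\pm M$ be symmetric and independent of $x$. By Bessel's inequality, there is a cube $Q$ for which $T=\sigma^{-1}\int f_{\mathbf z}f_Q\,dx$ has variance at most $Vv$ under $\rho_0$. Put
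$$\chi=\frac{1_Q-v}{1-v},\qquad l^\pm_\zeta(x,y)=(1+\zeta\chi(x))\Big(1\pm\frac{yf_Q(x)}{M^2}\Big),$$
and
$$q(\zeta)=1-\frac1{2\sigma}\,\mathbb E_{\rho_0}\Big[T\Big(\prod_il_\zeta^+(x_i,y_i)-\prod_il^-_\zeta(x_i,y_i)\Big)\Big].$$
This is a polynomial. Since $l^+_{-1}=l^-_{-1}$, we have $q(-1)=1$.

For $\zeta\in[a-1,b-1]$ and small $v$, the measures $l_\zeta^\pm\rho_0$ are admissible and have regression functions $\pm f_Q$. On this interval, therefore, $|q|\le\varepsilon$, where
$$\varepsilon=\frac{\sqrt{B/a}}\sigma,\qquad \ln\frac1\varepsilon=\frac{\alpha U}{2d}+O(1).$$

Next let $R=(mv)^{-1/2}$, so that $\ln R=U/4+O(1)$, and let $\zeta$ be complex with $|\zeta|\le R$. We may assume $R\ge2b$. Under $\rho_0$ we have $\mathbb E|l_\zeta^\pm|^2=P+S$ and $\mathbb E\,l_\zeta^+\overline{l^-_\zeta}=P-S$, where
$$P=1+\frac{|\zeta|^2v}{1-v}\le1+\frac2m,\qquad S=\frac{|1+\zeta|^2\sigma^2}{M^2}\le\frac{\sigma^2}{mv}\le\frac1m .$$
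The difference of the two products has mean zero, and its second absolute moment is
$$2(P+S)^m-2(P-S)^m\le4e^3\sigma^2/v.$$
By the Cauchy–Schwarz inequality, $|q(\zeta)|\le1+5\sqrt V$.

On $|\zeta|\le b$, the Taylor polynomial of $q$ of degree $k$ thus differs from $q$ by at most
$$\varepsilon_k=2(1+5\sqrt V)(b/R)^{k+1}.$$
By Chebyshev's extremal property, a polynomial of degree $k$ bounded by $1$ on $[a-1,b-1]$ is bounded by $\cosh k\tau$ at $-1$. Hence $1\le\varepsilon_k+e^{k\tau}(\varepsilon+\varepsilon_k)$. Take $k=\lfloor\tau^{-1}\ln(1/(2\varepsilon))\rfloor$. Then $\varepsilon_k\ge e^{-k\tau}/4$, which gives
$$\ln V\ge2k\ln R-O(U)=\frac{\alpha U^2}{4d\tau}-O(U).\qquad\square$$

*Proof of the upper bounds.* Let $\varphi=(\varphi_1,\dots,\varphi_r)$ be an orthonormal basis of the polynomials of degree less than $\alpha$ on $X$. For a dyadic cube $Q$, let $\varphi_Q$ be $\varphi$ composed with the rescaling of $Q$ onto $X$, extended by zero. Put
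$$G_Q=\frac1{|Q|}\int\varphi_Q\varphi_Q^{\mathrm T}\,d\rho,\qquad g_Q=\frac1{|Q|}\int y\varphi_Q\,d\rho .$$
The spectrum of $G_Q$ lies in $[a,b]$. Let $f_j$ be the sum of $\varphi_Q^{\mathrm T}G_Q^{-1}g_Q$ over the cubes of side $2^{-j}$, and let $f_{-1}=0$. Then $f_j$ is the $\mathcal L^2_\rho$-projection of $f_\rho$ onto the piecewise polynomials. By (S1), $\|f_\rho-f_j\|\le C2^{-j\alpha}$.

Let $Q'$ be the parent of $Q$, with $X'=X$. The vector $\theta_Q=(G_Q,g_Q,G_{Q'},g_{Q'})$ lies in a fixed compact set $\mathcal K$, in which the two matrices are symmetric with spectrum in $[a,b]$. It is the mean of an explicit function of $(x,y)$ whose second moment is at most $C/|Q|$. Write $G=G_Q\oplus G_{Q'}$. By Cramer's rule,
$$f_j-f_{j-1}=\frac{\varphi_Q^{\mathrm T}\,\Upsilon(\theta_Q)}{\det G}\qquad\text{on }Q,$$
where $\Upsilon$ is one of finitely many polynomial maps of degree at most $2r$.

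To approximate $1/\det G$, expand
$$\det\Big((1+\omega^2)\mathrm{Id}-2\omega\,\frac{(a+b)\mathrm{Id}-2G}{b-a}\Big)^{-1}=\sum_{i\ge0}P_i(G)\,\omega^i .$$
Here $P_i$ is a polynomial of degree at most $i$ in the entries of $G$. On $\mathcal K$, the determinant has no zeros in $|\omega|<1$. At $\omega=e^{-\tau}$, the left side is a constant multiple of $1/\det G$.

Fix $0<\tau''<\tau'<\tau$. By compactness and Cauchy's estimate, $|P_i|\le Ce^{(\tau-\tau')i}$ on a fixed complex neighborhood of $\mathcal K$. Truncating the series at $\omega=e^{-\tau}$ gives polynomials $p_k$ of degree at most $k$. They are uniformly bounded on that neighborhood and satisfy
$$|p_k(G)\det G-1|\le Ce^{-\tau'k}\qquad\text{on }\mathcal K.$$

For $0\le j\le J$, let $k_j=\lceil(J-j)\alpha\ln2/\tau''\rceil$. On each cube of side $2^{-j}$, estimate $(p_{k_j}\Upsilon)(\theta_Q)$ as in Lemma 3, using all $m$ examples, and multiply by $\varphi_Q^{\mathrm T}$. Let $f_{\mathbf z}$ be the sum over all cubes and all levels $j\le J$. Then
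$$\|\mathbb Ef_{\mathbf z}-f_\rho\|\le C2^{-J\alpha}+C\sum_{j\le J}e^{-\tau'k_j}2^{-j\alpha}\le C_12^{-J\alpha}.$$
Take the least $J$ with $C_12^{-J\alpha}\le\sqrt B$. Then $2^{Jd}\le CN$. All degrees are $O(\ln N)$, and so at most $m$ for large $m$, in both (i) and (ii).

Write $i=J-j$ and $s_i=k_j+2r$. The number of variables is fixed, so Cauchy's estimate bounds the $s$-linear Taylor coefficient of $p_k\Upsilon$ at $\theta_Q$ by $C^s$, uniformly in $k$. By Lemma 3 and $\binom ms\ge(m/s)^s$, the variance of level $j$ is at most
$$V_i=b\sum_{s=1}^{s_i}\varrho_i^{\,s},\qquad \varrho_i=\frac{Cs_i2^{jd}}m\le C(i+1)2^{-id}\,\frac Nm .$$
The total variance is at most $(\sum_i\sqrt{V_i})^2$.

In case (i), $\varrho_i\le\frac12$ once $i$ exceeds a constant. Thus $V_i\le C\varrho_i$ for all $i$, and the total is at most $CN/m$.

In case (ii), fix $0<d'<d$ and put $w_i=i\ln2$. Then $\varrho_i\le\exp(U+C-d'w_i)$ and $s_i\le\alpha w_i/\tau''+C$. The levels where this bound on $\varrho_i$ is at most $\frac12$ contribute $O(1)$ to $\sum\sqrt{V_i}$. There are $O(U)$ other levels, and for each of them
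$$\ln V_i\le\max_{w\ge0}\frac\alpha{\tau''}\,w\,(U-d'w)+O(U)=\frac{\alpha U^2}{4d'\tau''}+O(U).$$
Since $d'$ and $\tau''$ can be taken arbitrarily close to $d$ and $\tau$, the proof is complete. □

## 7. Final Remarks

(1) The term $e^\Lambda$ is the cost of not knowing $\rho_X$. If $\rho_X$ is known, so is the integral operator $L_K$. The function $\frac1m\sum y_i(L_K+\gamma)^{-1}K_{x_i}$ is then an unbiased estimate of the function $f_\gamma$ of [**CS**]. For every $\gamma>0$, its bias is at most $\gamma/4$ and, by (2), its variance is at most $M^2\mathcal N(\gamma)/m$. Theorem 4 shows that, for Sobolev spaces, knowing the density to within one percent is not enough to keep a polynomial law.

(2) We have not determined the power of $1+\Lambda$ in the Main Result, nor the exact position of the least bias between $D/(2m+1)^2$ and $D/(2m-1)^2$. The lower bounds concern the worst case over a class of measures. Our algorithms average over permutations of the sample, and we make no claim about their running time.

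(3) The bias–variance dilemma was brought into learning theory by Geman, Bienenstock, and Doursat [**9**]. After [**CS**], optimal rates for the total error of regularized least squares were found in [**2**]. Bias and variance have been bounded separately for particular kernel algorithms in the study of averaging; see [**12**] and its references. The obstacle that the bias of empirical risk minimization poses to averaging is shown in [**19**].

The closest work on arbitrary algorithms is that of Low [**13**], for linear functionals in white noise, and of Derumigny and Schmidt-Hieber [**4**], who also treat integrated bias and variance. Lemma 2 belongs to this line of argument. White noise has no unknown input measure, and so produces no counterpart of $e^\Lambda$ or of Theorem 4(ii).

Several of our tools are borrowed. The polynomial $\sin nw/(n\sin w)$ is classical in the iterative solution of operator equations [**8**], [**15**]. Polynomial extrapolation to rare events, with a logarithmic gain, is central to the estimation of unseen species [**16**], [**20**], where complex analysis has also given lower bounds [**17**]. Unbiased estimates of polynomials in a covariance operator appear in [**11**], [**18**]. The idea of combining several resolutions with polynomial substitutes for an inverse Gram matrix comes from the estimation of functionals [**18**]. For recent work on scalar estimation under rough densities, which is related to Section 6, see [**1**], [**5**].
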